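# Limited Delay Breaks the Square-Root Barrier in Universal Scalar Quantization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how much a fixed delay helps a sequential lossy source code that competes, on every individual sequence of length $T$, with the best scalar quantizer of the same rate under squared error. At zero delay the normalized distortion redundancy is known to be of order $T^{-1/2}$, up to a logarithmic factor. We show that a delay of four symbols improves the exponent at every rate. We also show that for every fixed delay the redundancy is at least of order $T^{-3/5}$, even for codes with unlimited memory. At one bit per symbol our bounds match up to logarithmic factors, so the optimal exponent is $3/5$ for every fixed delay of at least four. The upper bound rests on the fact that a source with two different optimal scalar quantizers is coded strictly better by a three-dimensional vector quantizer. The lower bound constructs sources on which every code of limited delay gains very little.**

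***Index Terms*— Distortion redundancy, individual sequences, limited delay, lossy source coding, minimax rates, scalar quantization.**

## I. Introduction

THIS paper studies fixed-rate sequential coding of an individual sequence $x_1,x_2,\ldots\in[0,1]$. A code of rate $\ln M$ and delay $\delta$ produces a channel symbol $y_t\in\{1,\ldots,M\}$ from $x^{t+\delta}$ and the private randomness of the encoder. The decoder computes the reproduction $\hat x_t$ from $y^t$. The code is compared with the best member, chosen in hindsight, of the class $\mathcal Q$ of $M$-level scalar quantizers, where $M\ge2$. The minimax normalized distortion redundancy is

$$
R_T(M,\delta)=\inf_{\text{codes}}\ \sup_{x^{T+\delta}}\frac1T\Big(\mathbb E\sum_{t=1}^T(x_t-\hat x_t)^2-\min_{Q\in\mathcal Q}\sum_{t=1}^T(x_t-Q(x_t))^2\Big).
$$

Linder and Lugosi [1] introduced this problem and obtained redundancy $O(T^{-1/5}\ln T)$ at zero delay, using common randomness. Weissman and Merhav [2] improved the bound to $O(T^{-1/3}\ln T)$ and treated codes of limited delay. György and Neu [3] reached $O(T^{-1/2}\ln T)$ by combining the Shrinking Dartboard algorithm [4] with a random signal that announces changes of decoder. To our knowledge, no better exponent has been obtained for any fixed delay.

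György, Linder, and Lugosi [5] proved a lower bound of order $T^{-1/2}$ at zero delay. The reason for it is visible in an i.i.d. source that is uniform on $M+1$ equally spaced points. A zero-delay decoder fixes its $M$ possible outputs before the current sample is drawn, so it cannot beat an optimal scalar quantizer in expectation. There are several optimal quantizers, and choosing among them in hindsight gains order $\sqrt T$. Fluctuations of this kind also underlie the lower bounds for empirical quantizer design [6].

The codes in [3] may have any fixed delay, but this argument needs $\delta=0$. We ask whether $T^{-1/2}$ remains the right rate against scalar quantizers once a few symbols of delay are allowed. The value of lookahead for a known stochastic source was studied by Asnani and Weissman [7]; our concern is its effect on the redundancy. We prove that

$$
\begin{aligned}
R_T(M,\delta)&=\Omega(T^{-3/5})&&\text{for all } M \text{ and } \delta,\\
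R_T(2,\delta)&=O(T^{-3/5}\ln^3T)&&\text{for }\delta\ge4,\\
R_T(M,\delta)&=O(T^{-1/2-c_M})&&\text{for all } M \text{ and }\delta\ge4,\text{ with } c_M>0.
\end{aligned}
$$

Informally, the exponent arises as follows. If two binary quantizers at distance $\epsilon$ are both optimal for a source, hindsight is worth about $\epsilon\sqrt T$. A code with delay can exploit the tie, and in the worst case it gains about $\epsilon^6T$. The difference is largest at $\epsilon\approx T^{-1/10}$, where it is of order $T^{2/5}$.

Section II quantifies the gain from a tie. Section III turns this gain into a coding scheme, and Section IV gives the lower bound. The lemmas are proved in the Appendix. Constants implied by $O(\cdot)$, $\lesssim$, and $\gtrsim$ depend only on $M$ and, in the lower bound, on $\delta$.

## II. Improving on a Pair of Scalar Quantizers

A *scalar codebook* is a list $C=(c_1\le\cdots\le c_M)$ in $[0,1]$. Let $Q_C$ be its nearest neighbor quantizer, and let $d_C(x)=(x-Q_C(x))^2$. A *block codebook* $\mathcal B$ has at most $M^3$ points in $[0,1]^3$, and $d_{\mathcal B}(x)$ is the squared distance from $x$ to $\mathcal B$. We measure the disagreement between $C$ and $C'$ by

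$$
v(x)=d_{C'}(Q_C(x))+d_C(Q_{C'}(x)).
$$

The functions $d_C$ and $v$ are extended to blocks by summing over the coordinates. Put $N=3$ if $M=2$, and $N=2\cdot4^M$ otherwise.

*Lemma 1:* There is $c=c(M)>0$ such that, for all $C,C'$ and every random vector $X$ in $[0,1]^3$,

$$
\min_{\mathcal B}\mathbb E\,d_{\mathcal B}(X)\le\tfrac12\mathbb E[d_C(X)+d_{C'}(X)]-c\,(\mathbb E\,v(X))^N .
$$

The codes used in the proof are tail-biting: each index selects the scalar codebook for the next coordinate, cyclically. Combinatorially they are the pseudo unique sink orientations of Bosshard and Gärtner [8, Lemma 7].

We have $cV^N\ge sV-O(s^{N/(N-1)})$ for all $s,V\ge0$. Apply the minimax theorem to the game between distributions on the compact set of block codebooks and finitely supported laws of $X$. This gives a version for individual blocks.

*Corollary 1:* For all $C,C'$ and $s>0$ there is a random block codebook $\mathcal B$ such that, for every $x\in[0,1]^3$,

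$$
\mathbb E\,d_{\mathcal B}(x)\le\tfrac12[d_C(x)+d_{C'}(x)]-s\,v(x)+O(s^{N/(N-1)}).
$$

This plays the role of a weak form of Vovk's mixability [9].

## III. The Algorithm

We parse the source into blocks of length three. The signalling method of [3] reduces coding to choosing block codebooks with a switching cost.

*Lemma 2:* Suppose that the encoder chooses a codebook for each block from the earlier blocks and its private randomness. Let $D$ be the expected total nearest neighbor distortion and $K$ the expected number of codebook changes. Then some delay-4 code has expected distortion at most $D+\Lambda(K+1)$, where $\Lambda=O(\ln T)$.

Corollary 1 gives a gain that is quadratic in the distance between two quantizers, whereas the switching cost of the Shrinking Dartboard algorithm can be linear in that distance. We therefore update the weights only between *phases* of $\tau$ blocks. Within a phase, occasional *trials* profit from any sustained difference between the two quantizers. Set

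$$
\eta=\frac{T^{-(N-1)/(2N-1)}}{\ln^2T},\quad \tau=\lceil\eta^{-1/2}\rceil,\quad J=\lceil\log_2\tau\rceil,\quad s=K_2\eta\ln^3T,
$$

and $\omega_j=(1+1/J)^{J-j}$, so that $\omega_j\le3$ for $0\le j\le J$. The constants $K_1$ and $K_2$ are chosen in the proof.

Given a pair $(C,C')$, divide a phase into *segments*. A segment ends when the sum of $v$ over its blocks reaches 1, or when the phase ends. This sum is thus at most 7. Let $\Delta_\sigma$ be the sum of $d_C-d_{C'}$ over segment $\sigma$. There are two types of trial.

*Type 1:* At the end of $\sigma$, with probability $16\eta|\Delta_\sigma|$, take whichever of $C^3$ and $(C')^3$ was better on $\sigma$, and use it for the rest of the phase.

*Type 2:* Suppose that the codebook in use is $C^3$; the case of $(C')^3$ is symmetric. Fix a segment and a code point $c$ of $C$, and put $e_c^2=d_{C'}(c)$. Number the blocks of the segment that have a sample in the cell of $c$ by $1,\ldots,n_c$. Note that $n_ce_c^2\le7$. Let $r_i$ be the sum of $x-c$ over the samples of block $i$ in that cell. Set $r_i=0$ for $n_c<i\le2^J$, and $R(I)=\sum_{i\in I}r_i$.

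There is one trial for each dyadic interval of length $2^j$, $1\le j\le J$, with halves $I_0,I_1$ and $I_0\subseteq[1,n_c]$. It starts when $I_0$ is completed, with probability $K_1\eta e_c^2J2^j\omega_j$. It shifts $c$ by $R(I_0)/(3J2^j)$, clipping to $[0,1]$, until $I_1$ or the segment ends.

**Algorithm 1** Selection of the Block Codebooks

1. Let $\mathcal F$ be the set of scalar codebooks whose points are multiples of $1/T$. In phase $r$, let $\pi_r(C)\propto e^{-\eta D_{r-1}(C)}$ on $\mathcal F$, where $D_{r-1}(C)$ is the distortion of $C$ in the earlier phases.
2. Maintain two independent samples $C,C'$ from $\pi_r$. Between phases, update each by a maximal coupling of $\pi_r$ and $\pi_{r+1}$.
3. Initially, and whenever the pair changes, draw a *base codebook*. With probability $1/2$ draw it from Corollary 1. With probability $1/4$ each, take $C^3$ or $(C')^3$.
4. In the last two cases, draw a uniform $U\in[0,1]$ in every phase. When a trial becomes due, allot to it the next unused subinterval of $[0,1]$ whose length is its probability. Execute the trial if $U$ lies in that subinterval.
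5. Use the base codebook except during an executed trial.

There are at most $n_c/2^{j-1}$ trials of type 2 for given $c$ and $j$. These trials therefore have total probability $O(\eta J^2)$ per segment. All trials of a phase have total probability $O(\eta\tau J^2)$, so the algorithm is well defined for large $T$. At most one trial is executed in a phase.

*Theorem 1:* Algorithm 1, transmitted as in Lemma 2, has normalized distortion redundancy $O(T^{-N/(2N-1)}\ln^3T)$. In particular, for $\delta\ge4$,

$$
R_T(2,\delta)=O(T^{-3/5}\ln^3T),\qquad R_T(M,\delta)=O\big(T^{-1/2-2^{-2M-3}}\big).
$$

*Proof:* Fix a phase and condition on $(C,C')$. Let $L_C$, $L_{C'}$, and $V$ be the sums of $d_C$, $d_{C'}$, and $v$ over the phase, and put $\Delta=L_C-L_{C'}$. There are at most $1+V$ segments. The base codebook has expected distortion at most

$$
\tfrac12(L_C+L_{C'})-\tfrac12sV+O(\tau s^{N/(N-1)}).
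$$

The trials are mutually exclusive, so their expected gains add. Those of type 1 gain

$$
4\eta\sum_{\sigma<\sigma'}\Delta_\sigma\Delta_{\sigma'}=2\eta\Delta^2-2\eta\sum_\sigma\Delta_\sigma^2 .
$$

A trial causes at most two changes. The expected switching cost of type 1 is thus $O(\eta\Lambda|\Delta_\sigma|)=O(\eta\Delta_\sigma^2+\eta\Lambda^2)$ per segment.

A type 2 shift by $h$ gains at least $2hR(I_1)-3\cdot2^jh^2$. Including the probability $1/4$ of the relevant base codebook, its expected gain is at least

$$
\tfrac1{12}K_1\eta e_c^2\,\omega_j\big[2R(I_0)R(I_1)-R(I_0)^2/J\big].
$$

For intervals without a trial this expression is nonpositive, because $R(I_1)=0$. We may therefore sum it over all dyadic intervals. Let $\Sigma_j$ be the sum of $R(I)^2$ over those of length $2^j$, and let $R_c=\sum_ir_i$. Then

$$
\sum_{j=1}^J\omega_j\big[\Sigma_j-(1+1/J)\Sigma_{j-1}\big]=\Sigma_J-\omega_0\Sigma_0\ge R_c^2-27n_c .
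$$

So in each segment the trials of type 2 gain at least $\frac1{12}K_1\eta\sum_ce_c^2R_c^2-O(K_1\eta)$, where $c$ runs over both codebooks. Their switching cost is $O(K_1\eta J^2\Lambda)$.

Reproducing the cell of each $c\in C$ by $Q_{C'}(c)$ shows that $-\Delta_\sigma\le7+2\sum_{c\in C}|e_cR_c|$. Together with the symmetric inequality, this gives

$$
\Delta_\sigma^2\lesssim1+\sum_ce_c^2R_c^2 .
$$

Choose $K_1$ so that the type 2 gains cover all the terms $O(\eta\Delta_\sigma^2)$. The remaining costs are $O(\eta\ln^3T)$ per segment. For large $K_2$, the expected distortion of the phase plus the switching cost of its trials is therefore at most

$$
\tfrac12(L_C+L_{C'})-2\eta\Delta^2+O\big(\eta\ln^3T+\tau s^{N/(N-1)}\big).\tag{1}
$$

Let $m_r$ and $\nu_r$ be the mean and variance of $L_C$ under $\pi_r$. Then $\mathbb E\Delta^2=2\nu_r$. Since $3\eta\tau\le1$,

$$
m_r\le-\eta^{-1}\ln\mathbb E_{\pi_r}e^{-\eta L_C}+\eta\nu_r,\qquad \|\pi_{r+1}-\pi_r\|_1\lesssim\eta\sqrt{\nu_r}.
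$$

Changing the pair costs $O(\Lambda\eta\sqrt{\nu_r})\le\eta\nu_r+O(\eta\Lambda^2)$ in expectation. The negative term in (1) covers both variance terms. The logarithms telescope to at most the total distortion of the best member of $\mathcal F$ plus $\eta^{-1}\ln|\mathcal F|$. That distortion is within $O(1)$ of the optimum over $\mathcal Q$. The unnormalized redundancy is thus

$$
O\big(\eta^{-1}\ln T+T\eta^{3/2}\ln^3T+T(\eta\ln^3T)^{N/(N-1)}\big),
$$

and substituting $\eta$ proves the theorem. ■

## IV. A Lower Bound for Every Finite Delay

*Theorem 2:* For all fixed $M\ge2$ and $\delta\ge0$, $R_T(M,\delta)=\Omega(T^{-3/5})$.

*Corollary 2:* For every fixed $\delta\ge4$, $R_T(2,\delta)=T^{-3/5+o(1)}$.

We first describe the source and state two lemmas. We may assume that $\delta\ge1$, and rescale the source and reproduction alphabets to $[-2,2M-2]$. The *levels* are $\mathcal L=\{-1,1,3,\ldots,2M-3\}$. The symbol $0$ is called an *erasure*.

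A *cluster* is a set $S$ of one to four integers whose consecutive gaps are at most $4\delta$. Its *tile* is the interval $[\min S-2\delta,\max S+2\delta]$. For small $\theta>0$ and a constant $K$, clusters of sizes $1,2,3,4$ have the respective weights

$$
w_S=\theta,\qquad\theta^2+K\theta^3,\qquad3\theta^3,\qquad12\theta^4 .
$$

Independent erasures would correspond to weights $\theta^{|S|}$. The extra weight on larger clusters limits the gain of codes like those in Lemma 1.

The *gas* on a family $\mathcal A$ of clusters is a random subfamily with disjoint tiles, drawn with probability proportional to $\prod w_S$. Let $p_S$ be the probability that it contains $S$. Put $r_t=\sum_{S\ni t}p_S$ and $\beta=\theta/(1+\theta)$.

*Lemma 3:* For a suitable $K$ and all small $\theta$, there are prices $\lambda_S\ge0$ such that, for every family $\mathcal A$ of clusters in $[1,T]$, we have $r_t=O(\theta)$ and

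$$
F(\mathcal A):=\sum_tr_t^2-\sum_S\lambda_Sp_S\le O(\theta^6T).
$$

If $\mathcal A=\mathcal A_G$ consists of all clusters contained in a set $G$, then $|F(\mathcal A)|=O(\theta^6T)$ and $r_t=\beta\mathbb 1_G(t)+O(\theta^3)$.

Consider the sequences $x\in(\mathcal L\cup\{0\})^{T+\delta}$ whose erasures form clusters with disjoint tiles inside $[1,T]$. Draw one with probability proportional to $\prod w_S$. Let $z_t$ indicate an erasure at $t$, and let $n_t$ indicate that $[t-\delta,t+\delta]$ contains no erasure. The source is

$$
X_t=x_t+\rho\,n_t\xi_t,
$$

where the $\xi_t$ are independent uniform signs and $\rho\le1/2$ is a small positive constant.

It suffices to bound the average redundancy of deterministic codes on this source. Let $S_t$ be the cluster whose tile covers $t$, or $\emptyset$ if there is none. The process $W_t=(x_t^{t+\delta},\xi_t^{t+\delta},S_t)$ is a Markov chain. Moreover, $W_t$ determines $X_t$, and $W^t$ determines $X^{t+\delta}$. Give $W^t$ to the encoder. For a fixed decoder, backward induction, as in Witsenhausen [10], yields an optimal encoder of the form

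$$
y_t=f_t(y^{t-1},W_t).\tag{2}
$$

Let $u_t=u_t(y^t)$ be a level nearest to the reproduction $\hat X_t$. An *error* occurs at $t$ if $|u_t-x_t|>1$. Let $\mathrm{Err}$ be the expected number of errors, and put $\mathcal E=1+\theta^6T+\mathrm{Err}$. A time $t\le T-\delta$ is *regular* if

$$
y_t=f_t\big(y^{t-1},(u_t^{t+\delta},\xi_t^{t+\delta},\emptyset)\big).\tag{3}
$$

The levels alone use the full capacity of the channel. The next lemma says that a code with few errors can convey little else.

*Lemma 4:* For small $\theta$, every code of the form (2) has the following properties, with constants independent of $\rho$.

(i) The expected number of times that are not regular is $O(\mathcal E)$.

(ii) For any functions $h_t=h_t(y^t)\in\{0,1\}$, we have $\sum_t\mathbb Ez_th_t\lesssim\theta\sum_t\mathbb Eh_t+\theta\mathcal E+1+\theta^6T$.

(iii) $\sum_t|\mathbb E\,n_t\xi_t\hat X_t|=O(\mathcal E)$.

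*Proof of Theorem 2:* Put

$$
\Pi=\mathbb E\sum_{S\text{ present}}\lambda_S,\qquad D_0=\mathbb E\sum_t(z_t+\rho^2n_t)-\Pi .
$$

We show that no code does much better than $D_0$, while the best scalar quantizer in hindsight does.

Let $b_t=\min\{\rho,(1-|\hat X_t|)_+\}$ and $h_t=\mathbb 1\{|\hat X_t|<1-\rho\}$. Checking the erased and unerased cases gives

$$
(x_t-\hat X_t)^2\ge z_t-(2z_tb_t-b_t^2)-z_th_t+\tfrac12\mathbb 1\{\text{error at }t\}.\tag{4}
$$

Mark $t$ if it is not regular or if $[t,t+\delta]$ contains an error. Condition on $\xi$, on $y^T$, on the error times and the values of $x$ there, on $x_{T+1}^{T+\delta}$, and on $S_t$ for every marked $t$. Let $\Omega$ be the set of unmarked times outside the revealed tiles. By Lemma 4(i), the expected size of $[1,T]\setminus\Omega$ is $O(\mathcal E)$.

The unrevealed clusters have their tiles in $\Omega$. They determine $x$, because $x_t=u_t$ at every unerased time without an error. We claim that they form a gas on some family $\mathcal A$. Indeed, all erasures in $[t,t+\delta]$ belong to $S_t$, so the conditioning constrains them as follows.

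- For $t\notin\Omega$, the value of $W_t$ is already known.
- At an uncovered $t\in\Omega$, constraint (2) holds automatically, by (3).
- On the tile of an unrevealed cluster $S$, constraint (2) and the absence of errors are conditions on $S$ alone.

This proves the claim. For $t\in\Omega$ and $\theta$ small relative to $\rho$, the conditional mean of $2z_tb_t-b_t^2$ is

$$
r_t^2-(b_t-r_t)^2\le r_t^2-\rho^2h_t/4 .
$$

For $t\notin\Omega$ it is at most $2\rho-\rho^2h_t$. With $H=\sum_t\mathbb Eh_t$, Lemma 3 gives

$$
\mathbb E\sum_t(2z_tb_t-b_t^2)\le\Pi+O(\theta^6T)+O(\rho\mathcal E)-\rho^2H/4.\tag{5}
$$

Expand $(X_t-\hat X_t)^2$ and use $\mathbb E\,n_t\xi_tx_t=0$, (4), (5), and Lemma 4(ii) and (iii). The expected distortion of the code is at least

$$
D_0+\big(\rho^2/4-O(\theta)\big)H+\tfrac12\mathrm{Err}-O(\rho+\theta)\mathcal E-O(1+\theta^6T).
$$

Fix $\rho$ small enough. For all small $\theta$ we then obtain

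$$
\mathbb E\sum_t(X_t-\hat X_t)^2\ge D_0-O(1+\theta^6T).\tag{6}
$$

Now take the scalar codebook obtained from $\mathcal L$ by moving $1$ to $1-\beta$. Reproduce $X_t$ by $1-\beta$ when $o_t:=\mathbb 1\{x_t\in\{0,1\}\}=1$, and by $x_t$ otherwise. Call the total distortion $D_+$; nearest neighbor encoding can only reduce it. Given the reproduction sequence, the clusters form the gas on $\mathcal A_G$, where $G=\{t\in(2\delta,T-2\delta]:o_t=1\}$. By Lemma 3,

$$
\begin{aligned}
\mathbb ED_+&=\mathbb E\sum_t\big[z_t+\rho^2n_t-r_t^2+(r_t-\beta o_t)^2\big]\\
&\le D_0+O(1+\theta^6T).
\end{aligned}
$$

Moving $-1$ to $-1+\beta$ instead gives a distortion $D_-$ with the same bound.

Given $x$, the difference $D_+-D_-$ is a constant plus $2\beta\rho\sum_{t:|x_t|=1}n_t\xi_t$. This sum has at most $T$ nonzero terms, and order $T$ of them in expectation. Khintchine's inequality gives $\mathbb E|D_+-D_-|\gtrsim\theta\sqrt T$. Comparing $\mathbb E\min\{D_+,D_-\}$ with (6), we obtain

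$$
T\,R_T(M,\delta)\ge c\,\theta\sqrt T-O(1+\theta^6T)
$$

for some $c>0$. Taking $\theta$ to be a small multiple of $T^{-1/10}$ completes the proof. ■

## V. Conclusion

The $T^{-1/2}$ barrier for competing with scalar quantizers disappears at delay four, at every rate. At one bit per symbol the optimal exponent becomes $3/5$, and no further fixed delay improves it. We have not determined the exponent for $M\ge3$, or for delays one to three. Our scheme uses the time horizon, and we make no claim about its computational efficiency.

## Appendix

Notation introduced in each proof is local to it.

### A. Proof of Lemma 1

Randomly permuting the coordinates of $X$ leaves the right side unchanged and cannot decrease the left side. So assume that $X$ is exchangeable, with law $P$. Put

$$
D=\min_{\mathcal B}\mathbb Ed_{\mathcal B}(X),\quad\gamma=\tfrac12\mathbb E[d_C(X)+d_{C'}(X)]-D,\quad V=\mathbb Ev(X_1).
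$$

We must show that $\gamma\gtrsim V^N$. We may assume that $V>0$ and $\gamma\le c_0V^N$ for a small constant $c_0$. Since $v\le4(d_C+d_{C'})$, it follows that $D\gtrsim V$.

*Step 1: The value of a spare codeword.* We claim that

$$
|\mathcal B|<M^3\quad\Longrightarrow\quad\mathbb Ed_{\mathcal B}(X)-D\gtrsim V^{3/2}.\tag{7}
$$

For some codeword $b$, coordinate $i$, and sign, the variable $Y=(\pm(X_i-b_i))_+\mathbb 1\{X\text{ is in the cell of }b\}$ satisfies $\mathbb EY^2\gtrsim D$. Adding a copy of $b$ shifted by $t$ in that direction gains at least $t^2\mathbb P(Y\ge t)$. Let $W$ be the supremum of this quantity over $t$. Then $\mathbb EY^2\le\int_0^12t(W/t^2)^{2/3}dt=3W^{2/3}$, which proves (7).

*Step 2: Interlacing.* Suppose that $c_{k+1}\le c'_k$, with $k$ least. Put

$$
C^+=(c_1,\ldots,c_k,c'_k,\ldots,c'_M),\qquad C^-=(c'_1,\ldots,c'_{k-1},c_{k+1},\ldots,c_M).
$$

Then $d_{C^+}+d_{C^-}\le d_C+d_{C'}$. This is clear when $Q_C(x)$ and $Q_{C'}(x)$ go to different lists. If both go to $C^+$, then $c_{k+1}$ is at least as close to $x$ as $Q_{C'}(x)$ is. If both go to $C^-$, the same holds for $c_k$.

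Hence one of $C^+\times C^-\times C$ and $C^+\times C^-\times C'$ has distortion at most $D+\gamma$. It has only $M^3-M$ points, contradicting (7). The same argument applies with $C$ and $C'$ exchanged. Therefore

$$
z_{2k-1}=\min\{c_k,c'_k\},\qquad z_{2k}=\max\{c_k,c'_k\}
$$

define a nondecreasing sequence. Put $g_j=z_{j+1}-z_j$, so that $V\le2\max_kg_{2k-1}^2$.

Let $C_0$ and $C_1$ consist of the points with odd and even indices, respectively, and write $d_0,d_1$ for their distortions. The two points nearest to $x$ can be taken to be consecutive, so $d_0+d_1\le d_C+d_{C'}$. In particular, every product of three factors from $\{C_0,C_1\}$ has distortion $D+O(\gamma)$.

The thresholds $(z_j+z_{j+2})/2$ divide the line into right-closed intervals $I_1,\ldots,I_{2M-1}$. The cell of $z_j$ in its own codebook is $J_j=I_{j-1}\cup I_j$, where $I_0=I_{2M}=\emptyset$.

*Step 3: Approximate centroid conditions.* For $S\subseteq\mathbb R^2$, write $\mu(\cdot)=P(\cdot\times S)$. First let $S=J_a\times J_b$. Choose $C_0$ or $C_1$ at random for each coordinate. Whenever the last two choices are the codebooks of $J_a$ and $J_b$, use an arbitrary scalar codebook $C''$ for the first coordinate on $S$. The resulting block codebook has at most $M^3$ points, so

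$$
\int\big(\tfrac12(d_0+d_1)-d_{C''}\big)d\mu\le4\gamma .
$$

Take $C''$ to be $C_0$ or $C_1$, and then move one of its points to the centroid of its cell. This gives

$$
\Big|\int(d_0-d_1)d\mu\Big|\lesssim\gamma,\qquad\Big|\int_{J_j}(x-z_j)d\mu\Big|\lesssim\sqrt{\gamma\mu(J_j)}.\tag{8}
$$

The indicator of each $I_a$ is an alternating sum of indicators of cells. Thus (8) extends to every union $S$ of sets $I_a\times I_b$, with $\sqrt\gamma$ as the second bound.

*Step 4: One boundary.* Fix $k<M$ and $j=2k-1$ with $g_j>0$. Write

$$
g=g_j,\quad h=g_{j+1},\quad w=g+h,\quad\ell=g/w,\quad A=I_j,\quad E=I_{j+1},\quad A'=A\cup E,
$$

$$
\rho=P(A\times A'\times A'),\qquad q=P(A\times E^2),\qquad q'=P(E^3).
$$

We use two error parameters.

- If $k>1$, put $e=e'=\sqrt\gamma+\max_{i<k}g_{2i-1}$.
- If $k=1$, put $e'=\gamma$. Put $e=\sqrt{\gamma P(A'^3)}$ if $g_3\le g_2$, and $e=\sqrt\gamma$ otherwise.

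For $S$ a product of two of the sets $A,E,A'$, we claim that

$$
\int_A(x-z_j)d\mu=O(e),\quad\int_E(x-z_{j+1})d\mu=g\mu(A)+O(e),\quad\int_E(x-z_{j+2})d\mu\le O(e),\tag{9}
$$

and, if $k>1$, that

$$
\int_{I_1\cup\cdots\cup I_{j-1}}|d_0-d_1|\,d\mu+\int_{I_{j-1}}(x-z_{j-2})^2d\mu=O(e').\tag{10}
$$

Suppose that $\int_{I_i}(x-z_i)d\mu=O(e)$ for an odd $i<j$; for $i=1$ this estimate is (8). Since $g_i\le e$, the centroid condition for $z_{i+1}$ gives $\int_{I_{i+1}}(x-z_i)d\mu=O(e)$. On $I_{i+1}$ we have $|x-z_{i+2}|\le x-z_i$, so the condition for $z_{i+2}$ gives the hypothesis for $i+2$. Also, $|d_0-d_1|$ is $O(g_i)$ on $I_i$ and $O(x-z_i+g_i)$ on $I_{i+1}$. This proves (10) and the first part of (9).

The second part of (9) follows from the condition for $z_{j+1}$. For the third, if $g_{j+2}\le h$, then $x\le z_{j+2}$ on $E$. Otherwise $x>z_{j+2}$ on $I_{j+2}$, and the condition for $z_{j+2}$ applies. When $k=1$ and $g_3\le g_2$, only cells inside $A'^3$ were used, which justifies the smaller value of $e$.

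By (9), $\ell\mu(A')\le\mu(E)+O(e/w)$. Applying this to the second and third coordinates gives

$$
\ell^2\rho\le q+O(e/w).\tag{11}
$$

Next delete the codeword $b=(z_j,z_{j+1},z_{j+1})$ from $C_0\times C_1^2$. On its cell, reproduce the first coordinate by $z_{j-2}$ on $I_{j-1}$ and by $z_{j+2}$ on $A$. By (8)–(10), this costs $O(w^2\rho+e')$; for $k=1$ the cross term is $O(w\sqrt{\gamma\rho})$. So (7) gives

$$
V^{3/2}\lesssim w^2\rho+e'.\tag{12}
$$

*Step 5: Two tail-biting codes.* Call an index in $\{1,\ldots,M\}$ *left* if it is at most $k$, and *right* otherwise. The codebook $\mathcal B^+$ maps each triple of indices to a point. It reads the $i$th index in $C_1$ if the cyclically preceding index is left, and in $C_0$ otherwise. The codebook $\mathcal B^-$ uses the same rule for $i=2,3$ and the opposite rule for $i=1$.

A sample in $E$ has a left index under $C_1$ and a right index under $C_0$. Any other sample has the same side under both. For $x\notin E^3$, start at a coordinate outside $E$ and go around the cycle. This gives a unique consistent encoding in which every sample goes to its nearest neighbor in the prescribed codebook.

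Consider coordinate $i$. If the other two samples are not both in $E$, their intervals determine the codebook used for $x_i$. By (8), on this event we may replace that codebook by either $C_0$ or $C_1$ with error $O(\gamma)$. If both are in $E$, then $\mathcal B^+$ uses $C_1$ to the left of $E$ and $C_0$ to the right of $E$, while $\mathcal B^-$ does the opposite. For $S=E^2$, (9) gives

$$
\int_A(d_1-d_0)d\mu=g^2q+O(ge),\qquad\int_E(d_1-d_0)d\mu=2ghq-h^2q'+O(he).
$$

In $\mathcal B^+$, assign $E^3$ to $(z_{j+1},z_{j+1},z_{j+1})$. This code cannot beat $C_0^3$ by more than $O(\gamma)$. Using (10), we get $h^2q'\le(g^2+2gh)q+O(we+e')$, that is,

$$
(1-\ell)^2(q+q')\le q+O\big((we+e')/w^2\big).\tag{13}
$$

In $\mathcal B^-$, the codeword $b$ has cell $J_j\times A'^2$. If $k>1$, hand $I_{j-1}\times A'^2$ to $(z_{j-2},z_{j+1},z_{j+1})$. Assign $E^3$ to $b$, and increase the first coordinate of $b$ by $\lambda g$, where $0\le\lambda\le1$. Up to $O(ge+e')$, the gain over $C_1^3$ is

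$$
\begin{aligned}
&g^2\big[3q-\lambda^2\rho-(1-\lambda)^2q'-2(1-\lambda)q\big]\\
&\qquad=g^2\big[(2+\lambda^2)q-\lambda^2\rho-(1-\lambda)^2(q+q')\big].
\end{aligned}
$$

Take $\lambda=0$ if $\ell\le1/4$, and $\lambda=\ell$ otherwise. By (11) and (13), the gain is at least $g^2q/16-O(ge+e')$. It is also at most $O(\gamma)$. Using (11) again,

$$
g^2\ell^2\rho\lesssim ge+e'.\tag{14}
$$

*Step 6: General $M$.* Put $s_0=\sqrt\gamma$ and $s_k=\sqrt\gamma+\max_{i\le k}g_{2i-1}$. Since $\ell\ge g$, (12) and (14) give $g_{2k-1}^4V^{3/2}\lesssim s_{k-1}$ for $k<M$. For $k=M$ the same bound follows by reflecting the case $k=1$. Thus $s_k^4V^{3/2}\lesssim s_{k-1}$ for all $k$. Starting from $s_M\gtrsim V^{1/2}$, we obtain $\sqrt\gamma\gtrsim V^{4^M-1/2}$, which suffices for $M\ge3$.

*Step 7: $M=2$.* By reflection, assume that $g=g_1\ge g_3$. If $\ell>1/4$, then (12) and (14) give $V^{3/2}\lesssim g^2\rho+\gamma\lesssim\sqrt\gamma$, as required.

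Let $\ell\le1/4$, so that $h\ge3g$. Put $\chi=\sqrt\gamma/g$ and $m=P(A'^3)$. On $E$ we have $x-z_1\ge w/2$, so (9) gives $\mu(E)\le\mu(A')/2+O(e/g)$. With $S=A'^2$ this reads $m\le2\rho+O(\chi\sqrt m)$, and hence $m\lesssim\rho+\chi^2$. Now (14) gives $g^4\rho\lesssim g\sqrt{\gamma\rho}+\gamma$, and therefore

$$
\gamma\gtrsim g^6\rho .
$$

It remains to show that $\rho\gtrsim p^3$, where $p=V/g^2\le2$. If $p\le g^2$, then (12) gives $\rho\gtrsim g^3p^{3/2}\ge p^3$.

Suppose that $p>g^2$, so that $\chi\le\sqrt{c_0}\,p^{5/2}$. Let $S$ be $\mathbb R^2$, $A\times\mathbb R$, or $A^2$, and put $s=\mu(\mathbb R)$ and $B=I_3$. By (8), with errors $O(\sqrt{\gamma s})$,

$$
\int_E(x-z_2)d\mu\approx g\mu(A),\qquad\int_E(z_3-x)d\mu\approx g_3\mu(B).
$$

Adding these relations, and substituting them into the first part of (8), gives respectively

$$
\begin{aligned}
h\mu(E)&=g\mu(A)+g_3\mu(B)+O(\sqrt{\gamma s}),\\
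(g+h)g\mu(A)&=(h+g_3)g_3\mu(B)+O(h\sqrt{\gamma s}+\gamma).
\end{aligned}
$$

Put $\pi=g_3/g\le1$. Up to errors $O(\chi\sqrt s+\chi^2)$, we get $\mu(A)\le\pi\mu(B)\le2\mu(A)$ and $\mu(E)\le\mu(A)$. Hence, with the same errors,

$$
\mu(A')\le2\pi s,\qquad\mu(A)\ge\pi s/4 .
$$

We have $v\le2g^2$ everywhere and $v\le2g_3^2$ on $B$. The first inequality with $s=1$ thus gives $p\lesssim\pi+\chi$, so $\pi\gtrsim p$. Whenever $s\gtrsim p^2$, the errors are $O(\sqrt{c_0}\,ps)$ and can be absorbed. Applying the second inequality to the three sets $S$ in turn yields $\rho\ge P(A^3)\gtrsim p^3$. ■

### B. Proof of Lemma 2

Send the index of the block $(x_{3b},x_{3b+1},x_{3b+2})$ as $(y_{3b-2},y_{3b-1},y_{3b})$. This has delay four. Round all codewords to multiples of $1/T$. Rounding and the samples at the two ends cost $O(1)$.

Group the blocks into frames of length $O(\ln T)$. Take the length large enough that a frame has at least $T^2$ possible contents and can describe any rounded codebook. The first frame carries a uniformly random marker. At the start of each later free frame, compare the current codebook with the last one described. If they differ, or none has been described, use two frames to send the marker and a description. Otherwise send the *ideal indices*, that is, the nearest neighbor indices in the currently chosen codebooks. The decoder reads the frame after such a marker as a description.

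The ideal indices are independent of the marker, so a false marker occurs with probability at most $1/T$. Without a false marker, the start and each codebook change spoil at most five frames. ■

### C. Proof of Lemma 3

Let $Z$ be the normalizing sum of the gas, viewed as a function of the weights. Then $p_S=w_S\,\partial\ln Z/\partial w_S$. We use the following form of the cluster expansion theorem ([11]; see [12, Theorem 5.4] with $a\equiv1$).

> Suppose that each tile meets the tiles of at most $d$ clusters, itself included, and that all $|w_S|\le1/(ed)$. Then the Taylor series of $\partial\ln Z/\partial w_S$ has constant term 1 and absolute sum at most $e$. In each of its monomials, the tiles of the clusters involved, together with that of $S$, have a connected intersection graph.

Here $d$ depends only on $\delta$. We always take $\theta$ small after choosing $K$.

*The families $\mathcal A_G$.* Introduce a variable $\theta_i$ for each site, and write $w_S=\kappa_{|S|}\prod_{i\in S}\theta_i$ with $\kappa=(1,1+K\theta,3,12)$. Expand $F(\mathcal A_G)$ in these variables. Let $F_S$ be the sum, evaluated at $\theta_i\equiv\theta$, of the monomials involving exactly the sites of $S$. It does not depend on $G\supseteq S$. It vanishes if $S$ has a gap larger than $4\delta$.

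For a cluster $S$, the price $\lambda_S$ enters $F_S$ with coefficient $-w_S(1+O(\theta))$. The only other prices that enter are those of subsets of $S$. We can therefore define the prices recursively by requiring $F_S=0$.

The remaining monomials involve at least five sites. In $r_t^2$ they have degree at least six, since $\theta_t^2$ divides $r_t^2$. In the price term they are multiplied by prices, which we show below to be $O(\theta)$. Absolute convergence gives $|F(\mathcal A_G)|=O(\theta^6T)$. Expanding to second order gives $r_t=\theta-\theta^2+O(\theta^3)=\beta+O(\theta^3)$ for $t\in G$.

*The prices.* Write $\lambda_S=|S|\beta+\epsilon_S$, so that

$$
F=\sum_tr_t(r_t-\beta)-\sum_S\epsilon_Sp_S .
$$

For singletons, $\epsilon_S=0$. When $G$ is a pair cluster,

$$
r_t=\frac{\theta+w_G}{1+2\theta+w_G}=\beta+K\theta^3+O(\theta^4),
$$

so $\epsilon_G=2K\theta^2+O(\theta^3)$.

Let $c_S$ be the coefficient of $\prod_{i\in S}\theta_i$ in $\ln Z$. For a cluster $S$, the sum of $\prod c_B$ over the partitions of $S$ into blocks $B$ equals $\kappa_{|S|}$. Up to $O(\theta)$, it follows that $c_S$ equals $1,0,2,11-2n$ for clusters of sizes $1,2,3,4$. Here $n\in\{2,3,4\}$ is the number of three-point clusters in $S$.

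For $|S|=3,4$, the sum $\sum_tr_t(r_t-\beta)$ contributes $(2|S|-|S|)c_S\theta^{|S|+1}+O(\theta^{|S|+2})$ to $F_S$. Indeed, all other products of lowest degree in $r_t^2$ contain a pair coefficient. For triples we obtain $3\theta^3\epsilon_S=6\theta^4+O(\theta^5)$, so

$$
\lambda_S=5\theta+O(\theta^2).
$$

For $|S|=4$, each three-point cluster $B\subset S$ has coefficient $-3$ at $\prod_{i\in S}\theta_i$ in $p_B$. Hence $12\theta^4\epsilon_S=(4(11-2n)+6n)\theta^5+O(\theta^6)$, and

$$
\lambda_S=\frac{46-n}{6}\,\theta+O(\theta^2).
$$

Thus $2(|S|-1)\theta<\lambda_S<2|S|\theta$ for $|S|=3,4$, with margins of order $\theta$. All prices lie in $[0,8\theta]$.

*Arbitrary families.* Given $\mathcal A$, let $G=\{t:\{t\}\in\mathcal A\}$. Keep the singleton weights fixed, and let every other weight vary between zero and its prescribed value. These values are at most $2\theta^2$. Throughout this range, the expansion gives

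$$
r_t=\theta\mathbb 1_G(t)+O(\theta^2),\qquad\sum_{S'}\Big|\frac{\partial p_{S'}}{\partial w_S}-\mathbb 1\{S'=S\}\Big|=O(\theta).
$$

For the second estimate, apply the operators $w_{S'}\partial/\partial w_{S'}$ to the series of $\partial\ln Z/\partial w_S$. Consequently,

$$
\frac{\partial F}{\partial w_S}=2\theta|S\cap G|-\lambda_S+O(\theta^2),
$$

with a constant independent of $K$. Choose $K$ large. For $|S|\ge2$, the derivative is then positive if $S\subseteq G$ and negative otherwise. Therefore $F(\mathcal A)\le F(\mathcal A_G)$. ■

### D. Proof of Lemma 4

The counting argument resembles that for Welch indices in symbolic dynamics [13]. Fix $\xi$, and call (2) with $S_t=\emptyset$ the *plain encoder*.

*States.* A state at time $a$ is a pair $\sigma=(y^{a-\delta},s)$ with $s\in\mathcal L^\delta$. For $l\in\mathcal L$, the child $\sigma l$ is obtained by appending to $y^{a-\delta}$ the output of the plain encoder on the window $sl$, and dropping the first level of that window. Let $Y(\sigma)$ be the set of strings $y^a$ that occur in the descendants of $\sigma$ after $\delta$ steps. Then $1\le|Y(\sigma)|\le M^\delta$ and $Y(\sigma l)\subseteq Y(\sigma)\times\{1,\ldots,M\}$.

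Call $\sigma$ *correct* if, for every $l$, all strings in $Y(\sigma l)$ decode to $u_{a+1}=l$. The sets $Y(\sigma l)$ are then disjoint. Call $\sigma$ *tight* if it is correct and $|Y(\sigma l)|=|Y(\sigma)|$ for all $l$. These sets then partition $Y(\sigma)\times\{1,\ldots,M\}$. Put $L=40\delta$. Call $\sigma$ *good* if $a\le T-L$ and all its descendants after $0,\ldots,L-1$ steps are tight. Otherwise call it *bad*.

By induction, a good state has the following property.

> (∗) Every extension of a string in $Y(\sigma)$ by $k\le L$ symbols belongs to $Y(\sigma u_{a+1}\cdots u_{a+k})$, where $u$ is decoded from that extension. This set has the same size as $Y(\sigma)$.

For $k\ge\delta$, the state in (∗) is $(y^{a+k-\delta},u_{a+k-\delta+1}^{a+k})$. Comparing consecutive values of $k$ shows that every such extension satisfies (3) for $a<t\le a+L-\delta$.

*Anchors.* A time $a\in[\delta,T]$ is an *anchor* if no tile meets $(a-\delta,a]$. Its state is $\sigma_a=(y^{a-\delta},x_{a-\delta+1}^a)$, and $y^a\in Y(\sigma_a)$. By the *history* at $a$ we mean $\xi$, $x^a$, and $S_1,\ldots,S_a$. Given the history at an anchor, a tile begins within the next $L$ steps with probability $O(\theta)$. The future unerased symbols are independent and uniform given the erasure pattern.

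One erasure prevents at most $5\delta$ times from being anchors, and six given sites are all erased with probability $O(\theta^6)$. So an interval of $30\delta$ times in $[\delta,T]$ contains an anchor, except with probability $O(\theta^6)$.

*Bad anchors are rare.* Let $B$ be the expected number of anchors with bad states, and put $\phi_a=\ln|Y(\sigma_a)|$. Condition on the history and on both $a$ and $a+1$ being anchors. If $\sigma_a$ is not correct, an error occurs at $a+1$ with probability at least $M^{-\delta-1}$. If it is correct, Jensen's inequality shows that $\phi_a-\phi_{a+1}$ has nonnegative mean. Unless $\sigma_a$ is tight, this mean is bounded away from zero, because the set sizes are bounded integers.

From a bad anchor $a\le T-L$, with probability bounded away from zero, we reach within $L$ steps a nontight anchor that is immediately followed by another anchor. Hence

$$
B\lesssim1+\mathrm{Err}+\Big(\mathbb E\sum_{a,\,a+1\text{ anchors}}(\phi_a-\phi_{a+1})\Big)_+ .
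$$

The sum telescopes, except across successive anchors $a$ and $a'>a+1$. For such a pair a tile begins at $a+1$, and $a'>a+\delta$. Suppose that $\sigma_a$ is good, that $a'-a\le L$, and that $(a'-\delta,a']$ contains no error. Then $\sigma_{a'}$ is the state in (∗), so $\phi_{a'}=\phi_a$. The expected numbers of pairs violating these three conditions are $O(\theta B)$, $O(\theta^6T)$, and $O(\mathrm{Err})$, respectively. Thus $B\lesssim\mathcal E+\theta B$, and $B=O(\mathcal E)$ for small $\theta$.

*Proof of (i).* By (∗), $t$ is regular if $[t-30\delta,t)$ contains a good anchor.

*Proof of (ii).* Condition on the history at an anchor $a\in[t-30\delta,t)$. Then $z_t=1$ has probability $O(\theta)$. If $\sigma_a$ is good, (∗) shows that every possible $y^t$ is produced by some unerased continuation, and so has probability bounded away from zero. In that case the conditional mean of $z_th_t$ is at most $O(\theta)$ times that of $h_t$. Now sum over $a$ and $t$. Bad anchors contribute $O(\theta B)$, and times without a nearby anchor contribute $O(1+\theta^6T)$.

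*Proof of (iii).* Let $y'$ and $\hat X'$ be the outputs when $\xi_t$ is reversed and $x$ is unchanged. The strings $y$ and $y'$ agree before time $t-\delta$. Suppose that $n_t=1$, that the original run has a good anchor in $[t-31\delta,t-\delta)$, and that neither run has an error in $[t-\delta,t+\delta]$.

Property (∗) applies to all extensions. So both $y$ and $y'$ satisfy (3), with the original $\xi$, at times $t-\delta,\ldots,t$. Both decode to $x$ on $[t-\delta,t+\delta]$. By induction they agree up to time $t$, and $\hat X_t=\hat X'_t$.

The two runs have the same distribution, so

$$
2\,\mathbb E\,n_t\xi_t\hat X_t=\mathbb E\,n_t\xi_t(\hat X_t-\hat X'_t).
$$

The probabilities that the anchor condition or the error condition fails sum over $t$ to $O(\mathcal E)$. Since the reproductions are bounded, (iii) follows. ■

## References

[1] T. Linder and G. Lugosi, "A zero-delay sequential scheme for lossy coding of individual sequences," *IEEE Trans. Inf. Theory*, vol. 47, no. 6, pp. 2533–2538, 2001.

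[2] T. Weissman and N. Merhav, "On limited-delay lossy coding and filtering of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, no. 3, pp. 721–733, 2002.

[3] A. György and G. Neu, "Near-optimal rates for limited-delay universal lossy source coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[4] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *Proc. COLT*, 2010, pp. 132–143.

[5] A. György, T. Linder, and G. Lugosi, "Efficient adaptive algorithms and minimax bounds for zero-delay lossy source coding," *IEEE Trans. Signal Process.*, vol. 52, no. 8, pp. 2337–2347, 2004.

[6] P. L. Bartlett, T. Linder, and G. Lugosi, "The minimax distortion redundancy in empirical quantizer design," *IEEE Trans. Inf. Theory*, vol. 44, no. 5, pp. 1802–1813, 1998.

[7] H. Asnani and T. Weissman, "On real time coding with limited lookahead," arXiv:1105.5755, 2011.

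[8] V. Bosshard and B. Gärtner, "Pseudo unique sink orientations," arXiv:1704.08481, 2017.

[9] V. Vovk, "A game of prediction with expert advice," *J. Comput. Syst. Sci.*, vol. 56, no. 2, pp. 153–173, 1998.

[10] H. S. Witsenhausen, "On the structure of real-time source coders," *Bell Syst. Tech. J.*, vol. 58, no. 6, pp. 1437–1451, 1979.

[11] R. Kotecký and D. Preiss, "Cluster expansion for abstract polymer models," *Commun. Math. Phys.*, vol. 103, pp. 491–498, 1986.

[12] S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems*. Cambridge, U.K.: Cambridge Univ. Press, 2017.

[13] G. A. Hedlund, "Endomorphisms and automorphisms of the shift dynamical system," *Math. Syst. Theory*, vol. 3, pp. 320–375, 1969.
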